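# Detection limits for the mean vector of high dimensional dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for the mean of a high dimensional time series are usually studied under conditions that allow the effect of serial dependence to be removed. We determine what can be detected without such conditions. For stationary Gaussian data whose unknown autocovariance matrices obey a given decay bound, we identify a norm of the mean vector that decides detectability up to constants, and we construct one test that attains this limit in every dimension. This yields the minimax rate at every sparsity. When the autocovariances decay like $h^{-\beta}$ with $\beta>1$, the rate has infinitely many phase transitions, at the dimensions $p=n^{2K(\beta-1)}$, $K=1,2,\ldots$, and each transition brings in a statistic of higher order. We find the exact constant in the phases governed by dependence. We also show that all tests increasing in the absolute sample means, including sum, maximum and higher criticism tests, can miss the optimal rate by a power of the dimension. The new phases persist for non-Gaussian linear processes.

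*MSC:* Primary 62H15, 62C20; secondary 62M10.

*Keywords:* High dimension, dependent data, mean vector testing, minimax rate, moment matching.

## 1. Introduction

Imaging studies, sensor networks and financial markets record thousands of variables over a comparatively short stretch of time. A departure from a hypothesized mean may be too small to see in any one variable, so evidence has to be pooled across them. Pooling also accumulates the small errors made in correcting each variable for serial dependence. It is therefore important to know which mean vectors can still be detected when the dependence is unknown.

Let $X_1,\ldots,X_n$ be consecutive observations of a $p$-dimensional stationary process with mean $\mu$ and autocovariance matrices $\Gamma(h)$. We consider
$$H_0:\mu=0\qquad\text{versus}\qquad H_A:\mu\neq0. \tag{1.1}$$

For independent observations, the standard tests of [2, 6] estimate $\|\mu\|_2^2$, and the limits of detection are known. If the covariance is the identity and $\mu$ has at most $s$ nonzero coordinates, the smallest detectable value of $n\|\mu\|_2^2$ is of order $\sqrt p$ for $s\ge\sqrt p$, and of order $s\log(e\sqrt p/s)$ otherwise [3, 9]. A sum of squares suffices in the first regime. Thresholding, as in higher criticism [10], suffices in the second.

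Ayyala, Park and Roy [1], with corrections in [8], removed the bias of $\|\overline X_n\|_2^2$ exactly for $M$-dependent Gaussian data with $p=O(n)$ and $M=O(n^{1/8})$. They let $M$ grow in order to approximate general time series. Quadratic tests for processes with infinite memory were developed in [14, 21, 23], maximum statistics in [22], and factor-adjusted tests in [20]. These results calibrate particular statistics when the dependence decays fast enough relative to the dimension. They do not say what is achievable otherwise.

Two earlier results come closest to that question. Liu, Gao and Samworth [17] studied change point detection under temporal dependence, where a term linear in $p$ enters the rate. Their treatment of temporal dependence is confined to $s=p$. Carpentier and Verzelen [5] showed that one unknown common variance in the Gaussian sequence model produces an additional rate $(s\sqrt p)^{1/2}$, for which moments beyond the second are needed. Known unequal variances are treated in [7], and an imprecisely specified null mean in [15].

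In this paper we assume only a decay bound $\|\Gamma(h)\|\le a_h$. With $v_n=n^{-1}\sum_{h<n}a_h$, we show under a mild regularity condition on $a$ that detectability is decided by the size of
$$\max_{k\ge1}\ \frac{\|\mu\|_{2k}^2}{k\,\big(v_n\,p^{1/(2k)}+a_n\,p^{1/k}\big)}. \tag{1.2}$$
The bounds are nonasymptotic and impose no relation between $n$ and $p$. The lower bound holds separately for each vector $\mu$ with at most $p/2$ nonzero coordinates, even if the magnitudes of those coordinates are known. For polynomial decay, the independent-data rate and the rate of [5] turn out to be the first two members of an infinite sequence. To our knowledge, neither (1.2) nor the later members have appeared before.

Section 2 presents the model and the test. Its optimality and the resulting rates are given in Section 3, and Section 4 treats two samples. Section 5 illustrates the rates numerically, and Section 6 concludes. The longer proofs are collected in the Appendix.

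## 2. One sample case

Throughout, $n\ge3$, $p\ge2$ and $\alpha\in(0,1/4]$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $\ell_q$ norm, and we set $(-1)!!=1$.

Fix a sequence $a_0\ge a_1\ge\cdots\ge0$ with $a_0>0$. Let $\mathcal G(a)$ be the class of stationary Gaussian processes in $\mathbb R^p$ satisfying
$$\|\Gamma(h)\|\le a_h\qquad\text{for all }h\ge0. \tag{2.1}$$
The variates may be correlated and may have different spectra. The sequence $a$ need not be summable, so long memory is included. The choice $a_h=\mathbf 1\{h\le M\}$ gives an $M$-dependent model. A test, possibly randomized, has level $\alpha$ if its rejection probability is at most $\alpha$ for every process in $\mathcal G(a)$ with mean zero.

For $\delta\ge0$, define
$$v_n=\frac1n\sum_{h=0}^{n-1}a_h,\qquad \tau_k(\delta)=k\big(v_np^{1/(2k)}+\delta p^{1/k}\big),\qquad D(\mu;\delta)=\max_{k\ge1}\frac{\|\mu\|_{2k}^2}{\tau_k(\delta)},$$
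where $k$ ranges over the positive integers.

We now construct the statistic. Let $U$ and $V$ be the averages of the first $m$ and the last $m$ observations. Put
$$Z=\frac{U+V}2+\mathrm i\,\frac{U-V}2,\qquad S_k=\operatorname{Re}\sum_{j=1}^pZ_j^{2k}. \tag{2.2}$$
Stationarity gives $\operatorname{Var}U_j=\operatorname{Var}V_j$. Hence $EZ_j=\mu_j$ and
$$E(Z_j-\mu_j)^2=\operatorname{Cov}(U_j,V_j)=:r_j. \tag{2.3}$$
The unknown variances cancel exactly, and only covariances between distant observations remain. As in [1], stationarity is what removes the bias, but here it does so for all powers at once.

Imaginary noise is a known device for unbiased estimation of functions of a normal mean [16, 19]. It is also used for detection with known variance in [25]. Even-power statistics for independent observations are studied in [12, 24].

**Proposition 2.1.** *Suppose that $\|\operatorname{Cov}U\|\le6v$ and $\max_j|r_j|\le\delta$. Then for every $k\ge1$,*
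$$EZ_j^{2k}=\sum_{l=0}^k\binom{2k}{2l}(2l-1)!!\,r_j^{\,l}\mu_j^{2k-2l}, \tag{2.4}$$
$$ES_k\ge2^{-k}\|\mu\|_{2k}^{2k}-p(24k\delta)^k, \tag{2.5}$$
$$\operatorname{Var}S_k\le64^kv\sum_j\mu_j^{4k-2}+p(96kv)^{2k}. \tag{2.6}$$
*Under $H_0$ we also have $ES_k\le p(k\delta)^k$.*

**Proof:** See Appendix. ∎

Unless stated otherwise, we take $m=\lceil n/3\rceil$. Then $\|\operatorname{Cov}U\|\le2m^{-1}\sum_{h<m}a_h\le6v_n$, and every lag between the two blocks is at least $\lfloor n/3\rfloor$. The proposition therefore applies with $v=v_n$ and $\delta=a_{\lfloor n/3\rfloor}$.

For fixed $k$, the null bias of $S_k$ is at most of order $p\delta^k$, while its standard deviation is at most of order $\sqrt p\,v_n^k$. Under short memory, $\delta/v_n$ is small. A bias that overwhelms the quadratic statistic can thus be negligible at a higher order.

**Rejection rule.** For a constant $L$, the proposed test $\psi_{new}$ rejects $H_0$ if
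$$\max_j\overline X_{n,j}^{\,2}>Lv_n\log(ep),\quad\text{or}\quad S_k>\{L\tau_k(a_{\lfloor n/3\rfloor})\}^k\ \text{ for some }1\le k\le\log(ep). \tag{2.7}$$
It does not use the sparsity of $\mu$, and it takes $O(np+p\log p)$ arithmetic operations.

## 3. Optimality properties of the test

The following two theorems are the main result.

**Theorem 3.1.** *There are constants $L$ and $C$, depending only on $\alpha$, such that for all $n$, $p$ and $a$ the test $\psi_{new}$ has level $\alpha$. Its power is at least $1-\alpha$ at every process in $\mathcal G(a)$ whose mean satisfies $D(\mu;a_{\lfloor n/3\rfloor})\ge C$.*

**Proof:** See Appendix. ∎

**Theorem 3.2.** *For every $\epsilon>0$ there is a constant $c>0$, depending only on $\epsilon$, for which the following holds for all $n$, $p$ and $a$. Suppose $\mu$ has at most $p/2$ nonzero coordinates and $D(\mu;a_{2n})\le c$. Then every level $\alpha$ test has power at most $\alpha+\epsilon$ at some process in $\mathcal G(a)$ whose mean is obtained from $\mu$ by permuting coordinates and changing signs.*

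**Proof:** See Appendix. ∎

It is well known that dependence at low frequencies can imitate a mean; see, for example, [18]. The proof of Theorem 3.2 varies that dependence from one coordinate to the next, so that it imitates all moments of the signal up to a critical order. The higher moments are lost in the sampling noise. The critical order is unbounded, and the main difficulty is to match that many moments with a constant that does not depend on their number.

For every sequence $a$, the theorems match up to a factor of six in the sample size. Indeed, $v_{6n}\le v_n$. So if $\mu$ is as sparse as Theorem 3.2 requires, and some test detects all its signed permutations from $n$ observations, then $\psi_{new}$ detects a constant multiple of $\mu$ from $6n$ observations.

The theorems match at the same sample size if, for a constant $B$,
$$a_{\lfloor n/3\rfloor}\le B\max\{a_{2n},\,v_n/\sqrt p\}, \tag{3.1}$$
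because then $\tau_k(a_{\lfloor n/3\rfloor})\le(1+B)\tau_k(a_{2n})$. This condition holds in every dimension for polynomial decay and for $M$-dependence with $M<\lfloor n/3\rfloor$. It holds for geometric decay when $\log p$ is at most a small multiple of $n$.

### 3.1. Minimax rates

Let $\rho^2(s)$ be the infimum of those $r>0$ for which some level $\alpha$ test has power at least $1-\alpha$ at every process in $\mathcal G(a)$ whose mean has at most $s$ nonzero coordinates and satisfies $\|\mu\|_2^2\ge r$.

**Corollary 3.1.** *Under (3.1), for every $1\le s\le p$,*
$$\rho^2(s)\asymp s\,\min_{k\ge1}\,k\left\{v_n\Big(\frac{\sqrt p}s\Big)^{1/k}+a_n\Big(\frac ps\Big)^{1/k}\right\}, \tag{3.2}$$
*with constants depending only on $\alpha$ and $B$. The test $\psi_{new}$ attains this rate for all $s$ simultaneously.*

**Proof:** Write $\tau_k=\tau_k(a_{2n})$. By (3.1), the right side of (3.2) has the order of $\min_ks^{1-1/k}\tau_k$. Hölder's inequality gives $\|\mu\|_{2k}^2\ge s^{1/k-1}\|\mu\|_2^2$, so Theorem 3.1 yields the upper bound.

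For the lower bound, let $\mu$ have $s'=\min(s,\lfloor p/2\rfloor)\ge s/3$ nonzero coordinates, each with square $c\min_k\tau_k(s')^{-1/k}$. Then $D(\mu;a_{2n})\le c$ and $\|\mu\|_2^2\ge(c/3)\min_ks^{1-1/k}\tau_k$. Apply Theorem 3.2 with $\epsilon=1/4$. ∎

Consider now $a_h=(1+h)^{-\beta}$. Under long memory, $0<\beta<1$, we have $v_n\asymp a_n$, and (3.2) becomes $sn^{-\beta}\log(ep/s)$. The short memory case has many more phases.

**Corollary 3.2.** *Let $a_h=(1+h)^{-\beta}$ with $\beta>1$, and let $p\le n^\gamma$. Put*
$$\eta_n=n^{1-\beta},\qquad K=\left\lfloor\frac{\log p}{2(\beta-1)\log n}\right\rfloor,\qquad s_*=p\big(\eta_n^{K+1}\sqrt p\big)^K\in[\sqrt p,\,p].$$
*Then, with constants depending only on $\alpha,\beta,\gamma$,*
$$n\rho^2(s)\asymp\begin{cases}s\log(e\sqrt p/s),&s\le\sqrt p,\\[2pt] s\,(\sqrt p/s)^{1/(K+1)},&\sqrt p\le s\le s_*,\\[2pt] \eta_n\,s\,(p/s)^{1/K},&s_*<s\le p.\end{cases} \tag{3.3}$$
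*The last range is empty when $K=0$.*

**Proof:** By (3.2), $n\rho^2(s)/s$ has the order of $\min_kk\{(\sqrt p/s)^{1/k}+\eta_n(p/s)^{1/k}\}$. The second term in braces is at least the first exactly when $k\le K$, and $K$ is bounded in terms of $\beta$ and $\gamma$.

For $s\ge\sqrt p$, the first term is nondecreasing in $k$ and the second is nonincreasing. Up to constants, the minimum is therefore attained at $k=K$ or $k=K+1$. The two resulting rates agree at $s=s_*$.

For $s\le\sqrt p$, the lower bound follows from $kx^{1/k}\ge1+\log x$ for $x\ge1$. The upper bound follows by taking $k=\max\{K+1,\lceil\log(\sqrt p/s)\rceil\}$. ∎

Unknown dependence thus leaves the rate unchanged when $p\le n^{2(\beta-1)}$ or $s\le\sqrt p$. Beyond these limits, the optimal statistic has order $2K+2$ in the second range of (3.3) and order $2K$ in the third. These orders increase each time $p$ passes another power of $n^{2(\beta-1)}$. All the phases already occur at $p=n$, the regime of [1], as $\beta$ decreases to one.

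In the third range we can also identify the constant.

**Theorem 3.3.** *Let $a_h=(1+h)^{-\beta}$ with $\beta>1$, and let $p=\lfloor n^\gamma\rfloor$, where $K<\gamma/(2\beta-2)<K+1$ for an integer $K\ge1$. If $s/s_*\to\infty$ and $s/p\to0$ as $n\to\infty$, then*
$$\rho^2(s)=(1+o(1))\,\tfrac12\{4(2K-1)!!\}^{1/K}\,n^{-\beta}s\,(p/s)^{1/K}.$$

**Proof:** See Appendix. ∎

### 3.2. Comparison with existing tests

Tests that use only the inner products $X_t'X_u$, such as those of [1, 21], are invariant under rotations. So is the class $\mathcal G(a)$. At every sparsity, these tests therefore require a squared separation of at least $\rho^2(p)$, which is of order $v_n\sqrt p+a_np$ under (3.1).

The usual remedies for sparsity do not close the gap. Call a test *monotone* if its rejection probability is nondecreasing in each $|\overline X_{n,j}|$ when the signs of $\overline X_n$ and the residuals $X_t-\overline X_n$ are held fixed. This covers sums of powers of $|\overline X_{n,j}|$, maxima, thresholding statistics and higher criticism. Any studentization or bootstrap calibration based on the residuals is allowed, as is any increasing combination of these statistics. Define $\rho^2_{mon}(s)$ in the same way as $\rho^2(s)$, but over monotone tests.

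**Theorem 3.4.** *There is an absolute constant $c>0$ such that, for all $a$ and all $16\le s\le p$,*
$$\rho_{mon}^2(s)\ge c\,\min\Big\{pa_n,\ \frac{a_0s}{n\log(ep)}\Big\}.$$

**Proof:** See Appendix. ∎

Take $p=\lfloor n^\gamma\rfloor$ and $s=\lfloor p^b\rfloor$ in Corollary 3.2. If $K\ge2$, every monotone test misses the optimal rate by a power of $p$ for every $b\in(1/2,1)$. If $K=1$, the same is true for the exponents $b$ interior to the second range.

### 3.3. Non-Gaussian observations

The new phases do not depend on normality. Consider an infinite order version of the factor model in [1],
$$X_t=\mu+\sum_{h\in\mathbb Z}A_h\varepsilon_{t-h},\qquad\|A_h\|\le(1+|h|)^{-\beta}, \tag{3.4}$$
where the $\varepsilon_t$ are i.i.d. vectors of any finite length, with independent entries of mean zero and variance one.

For $n\ge4k$, let $m=\lfloor n/(4k)\rfloor$, and let $Y_i$ be the average of $X_t$ over $I_i=\{2(i-1)m+1,\ldots,(2i-1)m\}$. We replace $S_k$ by
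$$W_k=\sum_{j=1}^p\prod_{i=1}^{2k}Y_{ij}.$$

**Theorem 3.5.** *Fix $\beta>1$ and $\gamma>0$, and put $k_0=\lfloor\gamma/(2\beta-2)\rfloor+1$. Consider all processes (3.4) whose innovation entries have moments of order $4k_0$ at most $\nu$, where $\nu\ge(4k_0-1)!!$. For $n\ge4k_0$, $p\le n^\gamma$ and $s\ge\sqrt p$, the minimax separation over this class satisfies (3.3), with constants depending only on $\alpha,\beta,\gamma,\nu$. It is attained by $W_{K+1}$ in the second range and by $W_K$ in the third.*

**Proof:** See Appendix. ∎

## 4. Two sample case

Let $\{X_t^{(1)}\}_{t\le n_1}$ and $\{X_t^{(2)}\}_{t\le n_2}$ be independent samples from two processes in $\mathcal G(a)$. Their autocovariance structures may differ. Put $n=\min(n_1,n_2)$ and $\mu=\mu^{(1)}-\mu^{(2)}$, and consider $H_0:\mu^{(1)}=\mu^{(2)}$.

**Theorem 4.1.** *Apply $\psi_{new}$ to $X_t^{(1)}-X_t^{(2)}$, $1\le t\le n$, with the sequence $2a$ in place of $a$. Then Theorem 3.1 holds with $2C$ in place of $C$. Theorem 3.2 and Corollaries 3.1 and 3.2 also hold for the two sample problem.*

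**Proof:** The differences belong to $\mathcal G(2a)$, and doubling $a$ halves $D$. This proves the first claim.

For the lower bound, suppose $n=n_1$, and fix the second process to be white noise in $\mathcal G(a)$ with mean zero. A two sample test is then a randomized one sample test, so Theorem 3.2 applies. The corollaries follow as before. ∎

## 5. Numerical illustration

Table 1 evaluates the rates at $p=n$ and $s=p^b$. It is computed from (3.3) and Theorem 3.4 and involves no simulation. For independent observations, every exponent would be $0.5$.

| $\beta$ | Tests | $b=0.6$ | $b=0.7$ | $b=0.8$ | $b=0.9$ | $b=1$ |
|---|---|---|---|---|---|---|
| 1.30 | optimal | 0.550 (4) | 0.600 (4) | 0.650 (4) | 0.700 (2) | 0.700 (2) |
| | monotone | 0.600 | 0.700 | 0.700 | 0.700 | 0.700 |
| 1.20 | optimal | 0.567 (6) | 0.633 (6) | 0.700 (4) | 0.750 (4) | 0.800 (2) |
| | monotone | 0.600 | 0.700 | 0.800 | 0.800 | 0.800 |
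| 1.15 | optimal | 0.575 (8) | 0.650 (6) | 0.717 (6) | 0.783 (6) | 0.850 (2) |
| | monotone | 0.600 | 0.700 | 0.800 | 0.850 | 0.850 |

*Table 1. Exponent of $p$ in the smallest detectable $n\|\mu\|_2^2$. Parentheses give the lowest order $2k$ attaining it. The entries for monotone tests are lower bounds, up to a logarithmic factor.*

Rotation invariant tests need the exponent in the last column at every sparsity. For independent data, sparsity is of no help once $s\ge\sqrt p$. Under unknown dependence it does help in that range, and statistics of higher order exploit it.

## 6. Conclusion

We characterized, up to constants, the mean vectors that can be detected in a stationary Gaussian series when only a decay bound on its autocovariances is known. Each even norm of the mean competes with a sampling error and with an unavoidable bias, and it is enough for one norm to exceed both. This gives an infinite sequence of phases, whose rates sum and maximum type tests do not in general attain.

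The critical values in (2.7) are conservative, and they require upper bounds for $v_n$ and $a_{\lfloor n/3\rfloor}$. Sharper calibration and the exact constant in the second range of (3.3) are left for future work.

## Appendix

We begin with four lemmas used in the lower bounds. Let $\varphi_v$ denote the $N(0,v)$ density.

The first lemma uses the classical construction of a smooth function by repeated averaging [13, Section 1.3].

**Lemma A.1.** *For each integer $\lambda\ge1$ there is an infinitely differentiable probability density $g_\lambda$ on $\mathbb R$, supported in $[-1,1]$, such that*
$$\|g_\lambda^{(l)}\|_\infty\le4^\lambda(4/\lambda)^l(2l)!\qquad\text{for all }l\ge0.$$

**Proof:** Let $t_0=1/2$ and $t_i=\lambda/\{2(\lambda+i)^2\}$ for $i\ge1$, so that $\sum_{i\ge0}t_i\le1$. Let $g_\lambda$ be the density of a sum of independent uniform variables on the intervals $[-t_i,t_i]$.

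The factor with $i=0$ is bounded by one. The derivative of the convolution of a function $f$ with the $i$th factor is $\{f(\cdot+t_i)-f(\cdot-t_i)\}/(2t_i)$. Using the factors $1,\ldots,l$ for the $l$ derivatives gives
$$\|g_\lambda^{(l)}\|_\infty\le\prod_{i=1}^lt_i^{-1}=(2/\lambda)^l(l!)^2\binom{\lambda+l}l^2.$$
Now use $\binom{\lambda+l}{l}\le2^{\lambda+l}$ and $(l!)^2\le2^{-l}(2l)!$. ∎

Put $w(y)=(5\pi/2)^{-1/2}e^{-2y^2/3}$ and $\|f\|_w^2=\int f^2/w$.

**Lemma A.2.** *There is an absolute constant $C_1$ such that, for $v\in[3/4,5/4]$ and $l\ge1$,*
$$\varphi_v\ge w,\qquad\|\varphi_v^{(2l)}\|_w\le(2l)!\,(C_1/l)^l.$$

**Proof:** The first claim is immediate. For complex $z$ with $|z|^2=2l$,
$$\operatorname{Re}(y+z)^2\ge y^2-2|y||z|-|z|^2\ge\tfrac{11}{12}y^2-26l.$$
Hence $|\varphi_v(y+z)|\le e^{18l-11y^2/30}$. Cauchy's estimate gives $|\varphi_v^{(2l)}(y)|\le(2l)!\,(2l)^{-l}e^{18l-11y^2/30}$. Finally, $\int e^{-11y^2/15}/w(y)\,dy$ is finite. ∎

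The next lemma and its proof are due to Han and Niles-Weed [11]. We include the short argument.

**Lemma A.3.** *Let $P_1,\ldots,P_p$ be positive densities with average $\overline P$. Let $\Pi$ be the average of $\bigotimes_jP_{\sigma(j)}$ over all permutations $\sigma$. If $I=p^{-1}\sum_j\chi^2(P_j\|\overline P)<1$, then $\chi^2(\Pi\|\overline P^{\otimes p})\le I/(1-I)$.*

**Proof:** The matrix $A_{ij}=p^{-1}\int P_iP_j/\overline P$ is positive semidefinite and doubly stochastic, with trace $1+I$. Its eigenvalues are $\lambda_1=1$ and nonnegative numbers $\lambda_2,\ldots,\lambda_p$ with sum $I$. Expanding the square gives $1+\chi^2=p^p\operatorname{perm}(A)/p!$.

Let $z$ be a circular complex Gaussian vector with covariance $A$. Wick's formula and the arithmetic-geometric mean inequality give
$$\operatorname{perm}(A)=E\prod_j|z_j|^2\le p^{-p}E\Big(\sum_j|z_j|^2\Big)^p.$$
The sum is distributed as $\sum_i\lambda_iE_i$, with independent standard exponential variables $E_i$. Therefore
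$$1+\chi^2\le\sum_{k_1+\cdots+k_p=p}\ \prod_i\lambda_i^{k_i}\le\prod_{i\ge2}\frac1{1-\lambda_i}\le\frac1{1-I}.\qquad∎$$

The central lemma concerns independent observations
$$y_j\sim N(\theta_j,\,1+\xi_j),\qquad|\xi_j|\le\eta,\qquad1\le j\le p. \tag{A.1}$$

**Lemma A.4.** *For each $\epsilon>0$ there is $\kappa\in(0,1/4]$ with the following property. Suppose $0\le\eta\le\kappa$, the vector $\theta$ has at most $p/2$ nonzero coordinates, and*
$$m_l:=\frac1p\sum_j\theta_j^{2l}\le(\kappa l)^l\max\{\eta^l,p^{-1/2}\}\qquad\text{for all }l\ge1. \tag{A.2}$$
*Then some mixture of laws (A.1) with mean zero is within total variation distance $\epsilon$ of a mixture of laws (A.1) whose means are signed permutations of $\theta$.*

**Proof:** Let $K$ be the number of integers $l\ge1$ with $\eta^l\ge p^{-1/2}$. For a signed measure or density $f$ on $[-\eta,\eta]$, write $\Phi[f]=\int\varphi_{1+\xi}\,f(d\xi)$. All constants implied by $O(\cdot)$ in this proof are absolute.

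*Step 1: the alternative.* We give each coordinate a law $f_j$ for $\xi_j$. If $K=0$, every $f_j$ is the point mass at zero. If $K\ge1$ and $\theta_j=0$, let $f_j$ be uniform on $[-\eta,\eta]$. If $K\ge1$ and $\theta_j\ne0$, put
$$x_j=\theta_j^2/\eta,\qquad\lambda_j=\min\{K,\lceil16x_j\rceil\},\qquad f_j(\xi)=\eta^{-1}g_{\lambda_j}(\xi/\eta).$$
With a random sign on $\theta_j$, the density of $y_j$ is
$$P_j(y)=\frac{\Phi[f_j](y-\theta_j)+\Phi[f_j](y+\theta_j)}2=\sum_{l\ge0}\frac{\theta_j^{2l}}{(2l)!}\,\Phi[f_j]^{(2l)}(y). \tag{A.3}$$
The Taylor expansion is valid because $\Phi[f_j]$ is entire. Our alternative is the permutation mixture $\Pi$ of $P_1,\ldots,P_p$.

*Step 2: the null.* If $K=0$, set $f_0$ equal to the point mass at zero and go to Step 3. Otherwise, for $\theta_j\ne0$, the heat equation $\partial_y^2\varphi_v=2\partial_v\varphi_v$ and integration by parts give
$$\Phi[f_j]^{(2l)}=\Phi[(-2)^lf_j^{(l)}].$$
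The terms $1\le l\le K$ of (A.3) therefore sum to $\Phi[d_j]$, where
$$d_j=\sum_{l=1}^K\frac{(-2\theta_j^2)^l}{(2l)!}f_j^{(l)},\qquad\int d_j=0.$$
Set $d_j=0$ when $\theta_j=0$.

Dropping the index $j$, Lemma A.1 gives $\eta\|d\|_\infty\le4^\lambda\sum_{l=1}^K(8x/\lambda)^l$. There are three cases.

(i) If $16x\le1$, then $\lambda=1$ and the bound is at most $64x$.

(ii) If $1<16x\le K$, then $16x\le\lambda\le32x$. The sum is at most one, and the bound is at most $4^\lambda\le(128x/\lambda)^\lambda$.

(iii) If $16x>K$, then $\lambda=K$. The sum is at most $(16x/K)^K$, and the bound is at most $(64x/K)^K$.

In every case, $\eta\|d_j\|_\infty\le\sum_{l=1}^K(128x_j/l)^l$. Let $\overline d$ and $\overline f$ be the averages of the $d_j$ and the $f_j$. For $\kappa\le1/640$, condition (A.2) gives
$$\eta\|\overline d\|_\infty\le\sum_{l=1}^K\Big(\frac{128}{l\eta}\Big)^lm_l\le\sum_{l\ge1}(128\kappa)^l\le\frac14.$$
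At least half of the $f_j$ are uniform, so $\overline f\ge1/(4\eta)$ on $[-\eta,\eta]$. Hence $f_0=\overline f+\overline d$ is a probability density on this interval.

*Step 3: the unmatched moments.* Our null mixture is $Q^{\otimes p}$, where $Q=\Phi[f_0]$. By construction, $\overline P-Q$ is the average over $j$ of the terms $l>K$ in (A.3). For small $\kappa$, Lemma A.2 and (A.2) give
$$\|\overline P-Q\|_w\le\sum_{l>K}m_l(C_1/l)^l\le p^{-1/2}\sum_{l\ge1}(C_1\kappa)^l=O(\kappa p^{-1/2}).$$
Since $Q\ge w$, we obtain $\chi^2(\overline P\|Q)=O(\kappa^2/p)$. Thus $\chi^2(\overline P^{\otimes p}\|Q^{\otimes p})=O(\kappa^2)$.

*Step 4: passing to permutations.* The zero coordinates ensure that $\overline P\ge w/2$. Since an average minimizes the sum of squared deviations,
$$I=\frac1p\sum_j\int\frac{(P_j-\overline P)^2}{\overline P}\le\frac2p\sum_j\|P_j-\varphi_1\|_w^2.$$
The heat equation and Lemma A.2 give $\|\Phi[f_j]-\varphi_1\|_w\le C_1\eta$. By (A.3) and the Cauchy–Schwarz inequality with weights $2^{-l}$,
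$$\frac1p\sum_j\|P_j-\Phi[f_j]\|_w^2\le\sum_{l\ge1}2^l(C_1/l)^{2l}m_{2l}\le\sum_{l\ge1}(8C_1^2\kappa^2)^l.$$
Hence $I=O(\kappa^2)$, and Lemma A.3 gives $\chi^2(\Pi\|\overline P^{\otimes p})=O(\kappa^2)$.

Total variation distance is at most $\frac12\sqrt{\chi^2}$. The distance between $\Pi$ and $Q^{\otimes p}$ is therefore $O(\kappa)$, which is at most $\epsilon$ for small $\kappa$. ∎

### A.1. Proof of Proposition 2.1

By (2.3) and normality, $Ee^{tZ_j}=\exp(t\mu_j+t^2r_j/2)$. Comparing coefficients gives (2.4). The null bound follows from $(2k-1)!!\le k^k$.

If $r_j\ge0$, then $EZ_j^{2k}\ge\mu_j^{2k}$. If $r_j<0$, the generating function shows that
$$EZ_j^{2k}=|r_j|^kHe_{2k}\big(\mu_j/\sqrt{|r_j|}\big)=\prod_{i=1}^k(\mu_j^2-|r_j|z_i^2),$$
where $\pm z_i$ are the zeros of the Hermite polynomial $He_{2k}$. These zeros are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt{2k-1}$. Hence $z_i^2\le8k$.

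If $\mu_j^2\ge16k\delta$, each factor is at least $\mu_j^2/2$. Otherwise each factor has absolute value at most $16k\delta$, and $(\mu_j^2/2)^k\le(8k\delta)^k$. In all cases $EZ_j^{2k}\ge(\mu_j^2/2)^k-(24k\delta)^k$, which proves (2.5).

The covariance matrix of $(U,V)$ has norm at most $12v$. The gradient of $S_k$ with respect to $(U,V)$ has squared length $2k^2\sum_j|Z_j|^{4k-2}$. The Gaussian Poincaré inequality therefore gives
$$\operatorname{Var}S_k\le24k^2v\sum_jE|Z_j|^{4k-2}.$$
Since $|Z_j-\mu_j|^2$ is the average of $(U_j-\mu_j)^2$ and $(V_j-\mu_j)^2$, we have $E|Z_j-\mu_j|^{4k-2}\le(12kv)^{2k-1}$. It follows that
$$\operatorname{Var}S_k\le3k^216^kv\Big\{\sum_j\mu_j^{4k-2}+p(12kv)^{2k-1}\Big\}.$$
Now (2.6) follows from $3k^2\le4^k$ and $k/4\le4^k$. ∎

### A.2. Proof of Theorem 3.1

Write $v=v_n$, $\delta=a_{\lfloor n/3\rfloor}$, $\tau_k=\tau_k(\delta)$ and $\ell=\log(ep)$. Both $p(k\delta)^k$ and $\sqrt p\,(kv)^k$ are at most $\tau_k^k$.

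*Level.* We have $\operatorname{Var}\overline X_{n,j}\le2v$. For $L\ge4$, the first event in (2.7) has null probability at most $2pe^{-L\ell/4}\le2e^{-L/4}$. Proposition 2.1 and Chebyshev's inequality give
$$P\{S_k>(L\tau_k)^k\}\le\{96/(L-1)\}^{2k}.$$
Fix $L$ so that the sum of all these bounds is at most $\alpha$.

*Power.* If $\mu_j^2>4Lv\ell$ for some $j$, the first event in (2.7) has probability at least $1-2e^{-L/4}\ge1-\alpha$. We may therefore assume that $\max_j\mu_j^2\le4Lv\ell$.

Choose $k$ with $N:=\|\mu\|_{2k}^{2k}\ge(C\tau_k)^k$. If $k>\ell$, then $\|\mu\|_{2k}^2\le p^{1/k}4Lv\ell\le4eL\tau_k$, which is impossible for $C>4eL$. So this $k$ is used in (2.7). For $C\ge4(24+L)$, inequality (2.5) gives
$$ES_k-(L\tau_k)^k\ge2^{-k}N-\{(24+L)\tau_k\}^k\ge4^{-k}N.$$
Moreover, $v\sum_j\mu_j^{4k-2}\le(4Lv\ell)^kN$ and $N\ge\sqrt p\,(Ckv)^k$. By (2.6) and Chebyshev's inequality,
$$P\{S_k\le(L\tau_k)^k\}\le\Big(\frac{4096L}C\Big)^k\frac{(\ell/k)^k}{\sqrt p}+\Big(\frac{384}C\Big)^{2k}.$$
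Finally, $(\ell/k)^k\le2^k(\ell/2)^k/k!\le2^k\sqrt{ep}$. The right side is thus at most $\alpha$, uniformly in $k$, once $C$ is large enough in terms of $\alpha$. ∎

### A.3. Proof of Theorem 3.2

We embed the model (A.1) in $\mathcal G(a)$. For a symmetric sequence $f$, let $[f]$ be the $n\times n$ matrix with entries $f(t-u)$. Let $\mathbf 1$ be the vector of ones in $\mathbb R^n$, and let $J=\mathbf 1\mathbf 1'$.

The sequence $\Lambda_m(h)=(1-|h|/m)_+$ is the autocovariance of a normalized moving sum of length $m$. For $x\in\mathbb R^n$, the quantity $m\,x'[\Lambda_m]x$ is the sum of the squared sums of $x$ over the $n+m-1$ windows of length $m$ that meet $\{1,\ldots,n\}$. These window sums add up to $m\sum_tx_t$. By the Cauchy–Schwarz inequality,
$$[\Lambda_m]\succeq\frac m{2n}J\qquad\text{for }m\le n.$$

Let $\omega_m=a_{m-1}-a_m$ for $1\le m<n$, and let $\omega_n=a_{n-1}$. Then $\sum_{m>h}\omega_m=a_h$ for $0\le h<n$, and $\sum_mm\omega_m=nv_n$. Thus $\Lambda_*=\frac12\sum_{m=1}^n\omega_m\Lambda_m$ is an autocovariance sequence satisfying
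$$0\le\Lambda_*(h)\le a_h/2\quad(h\ge0),\qquad[\Lambda_*]\succeq\sigma^2J,\qquad\sigma^2:=v_n/4.$$

Put $d=a_{2n}/4$. For $0\le u\le d$, define the autocovariance sequence
$$\gamma_u=\Lambda_*+(d-u)\Lambda_n+2u\Lambda_{2n}.$$
The last two terms sum to at most $a_{2n}/2$ and vanish for $|h|\ge2n$. Hence $0\le\gamma_u(h)\le a_h$ for $h\ge0$. Since $2\Lambda_{2n}(h)-\Lambda_n(h)=1$ for $|h|\le n$, we also have $[\gamma_u]=[\gamma_0]+uJ$.

Take $\kappa$ from Lemma A.4, and set $\eta=\kappa a_{2n}/v_n\le\kappa$. For $|\xi|\le\eta$, the value $u=\sigma^2(\eta+\xi)$ lies in $[0,d]$, and
$$[\gamma_u]=R+\sigma^2(1+\xi)J,\qquad R:=[\gamma_0]-\sigma^2(1-\eta)J\succeq0. \tag{A.4}$$
Given $y$ from (A.1), generate the $j$th coordinate series as $\sigma y_j\mathbf 1+G_j$, with independent $G_j\sim N(0,R)$. By (A.4), the result is a sample from a process in $\mathcal G(a)$ with independent coordinates and mean $\sigma\theta$. This randomization does not involve $\theta$ or $\xi$. Every level $\alpha$ test for (1.1) therefore yields a level $\alpha$ test in (A.1).

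Let $\theta=\mu/\sigma$. If $D(\mu;a_{2n})\le c$, then
$$m_l^{1/l}\le4cl\big(p^{-1/(2l)}+\eta/\kappa\big)\le\frac{8cl}\kappa\max\{p^{-1/(2l)},\eta\}.$$
So (A.2) holds with $c=\kappa^2/8$. By Lemma A.4, the average power under the alternative mixture is at most $\alpha+\epsilon$. The same bound must hold at one of its components. ∎

### A.4. Proof of Theorem 3.3

Put $N_*=2^{2-K}(2K-1)!!\,p\,a_n^K$. The claim is that $\rho^2(s)\sim s^{1-1/K}N_*^{1/K}$. Let $T_K(x)=\sum_{l=0}^Kc_lx^l$ be the Chebyshev polynomial, so that $c_K=2^{K-1}$ and $|T_K|\le1$ on $[-1,1]$.

*Upper bound.* Use $m=\lceil n/\log n\rceil$ in (2.2). Proposition 2.1 then applies with $\delta=a_{n-2m+1}\sim a_n$ and $v\asymp(\log n)/n$. The assumption on $\gamma$ gives $\sqrt p\,v^K=o(p\delta^K)$. With $S_0=p$, define
$$G=\sum_{l=0}^K\frac{c_lS_l}{(2l-1)!!\,\delta^l}.$$
By (2.4), $EG=\sum_jF(\mu_j^2/\delta,r_j/\delta)$ for a fixed polynomial $F$. It satisfies $F(0,z)=T_K(z)$, and its leading term in the first argument $x$ is $2^{K-1}x^K/(2K-1)!!$. For each $\epsilon'>0$, it follows that
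$$F(x,z)\ge(1-\epsilon')\frac{2^{K-1}x^K}{(2K-1)!!}-C_{\epsilon'}\qquad(x\ge0,\ |z|\le1).$$
Thus $EG\le p$ under $H_0$. If $\mu$ has at most $s$ nonzero coordinates and $N=\|\mu\|_{2K}^{2K}$, then
$$EG\ge-p-C_{\epsilon'}s+2(1-\epsilon'+o(1))\,pN/N_*.$$
Fix $\epsilon>0$ and suppose $N\ge(1+\epsilon)N_*$. Taking $\epsilon'$ small and using $s=o(p)$, we obtain $EG\ge p+2c\,pN/N_*$ for large $n$, with $c=c(\epsilon)>0$.

For $l\le K$ we have $(\mu_j^2/v)^{2l-1}\le1+(\mu_j^2/v)^{2K-1}$. Also $\delta\le v$ for large $n$, and $\sum_j\mu_j^{4K-2}\le N^{2-1/K}$. Hence (2.6) gives
$$\operatorname{Var}G=O\big(\delta^{-2K}\{pv^{2K}+vN^{2-1/K}\}\big).$$
This is $o(p^2)$ under $H_0$, and $o((pN/N_*)^2)$ uniformly for $N\ge N_*$. The test rejecting when $G>(1+c)p$ therefore has both errors tending to zero. The inequality $N\ge s^{1-K}\|\mu\|_2^{2K}$ completes the upper bound.

*Lower bound.* Let $\iota_n(h)=\mathbf 1\{|h|<n\}$, $\sigma^2=1/(2n)$ and $\eta=a_n/\sigma^2\asymp\eta_n$. For large $n$ and $|\xi|\le\eta$, the sequence $\iota_1/2+\sigma^2\xi\iota_n$ satisfies (2.1) and has a positive spectral density. Its matrix is $R+\sigma^2(1+\xi)J$, with $R=I_n/2-\sigma^2J\succeq0$. As in Section A.3, it suffices to work in (A.1) with $\mu=\sigma\theta$.

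Give the point $\cos(i\pi/K)$ mass $2/K$ for $0<i<K$, and mass $1/K$ for $i\in\{0,K\}$. Let $\lambda^+$ and $\lambda^-$ be the parts with $i$ even and $i$ odd. By the discrete orthogonality of cosines, both are probability measures, and $\int T_l\,d(\lambda^+-\lambda^-)$ equals $0$ for $l<K$ and $2$ for $l=K$. Their moments therefore agree below order $K$ and differ by $2^{2-K}$ at order $K$.

Fix a small $\epsilon>0$, and let $\lambda^0$ be uniform on $[-1,1]$. Under the alternative, draw the coordinates independently as follows. Draw $\xi/\eta$ from $(1-\epsilon)\lambda^-+\epsilon\lambda^0$. Independently, let $\theta=\pm A$ with probability $q/2$ each and $\theta=0$ otherwise, where
$$q=(1-\epsilon)s/p,\qquad qA^{2K}=(1-\epsilon)2^{2-K}(2K-1)!!\,\eta^K.$$
Then $A^2/\eta\to\infty$ and $\sqrt p\,qA^{2K+2}\asymp(s_*/s)^{1/K}\to0$. In particular $A\to0$. Also $\sqrt p\,\eta^{K+1}\to0$.

Define $h_l$ by $Ee^{t\theta+t^2\xi/2}=\sum_lh_lt^{2l}/(2l)!$. The expansion in (2.4), together with $\binom{2l}{2i}(2i-1)!!\le\binom li(2l)^i$, gives $|h_l|\le(3l)^l(qA^{2l}+\eta^l)$. For each fixed $l\ge1$, it also gives
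$$h_l=(2l-1)!!\,E\xi^l+(1+o(1))qA^{2l}.$$
So for $0\le l\le K$, the numbers $h_l/\{(2l-1)!!\,\eta^l\}$ converge to the moments of $(1-\epsilon)\lambda^++\epsilon\lambda^0$.

We match these numbers exactly by adding, to the density $\epsilon/2$ of the uniform part, a polynomial of degree at most $K$. This is possible because the moment matrix of $\lambda^0$ is invertible. The coefficients are $o(1)$, so the result is a probability measure for large $n$. Use it for $\xi/\eta$ under the null. The corresponding coefficients $h_l^0$ equal $h_l$ for $l\le K$ and satisfy $|h_l^0|\le(l\eta)^l$.

The two marginal densities differ by $\sum_{l>K}(h_l-h_l^0)\varphi_1^{(2l)}/(2l)!$. Indeed, Lemma A.2 shows that this series converges in $\|\cdot\|_w$, hence in $L^1$, and the Fourier transforms agree. Its norm is
$$O(qA^{2K+2}+\eta^{K+1})=o(p^{-1/2}).$$
As in Step 3 of Lemma A.4, the total variation distance between the product laws tends to zero.

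With probability tending to one, the alternative has between $(1-2\epsilon)s$ and $s$ nonzero coordinates. Each has square $\sigma^2A^2=(N_*/s)^{1/K}$. Hence $\rho^2(s)\ge(1-2\epsilon)s^{1-1/K}N_*^{1/K}$ for large $n$. ∎

### A.5. Proof of Theorem 3.4

Put $\sigma^2=a_0/(2n)$ and $\eta=\min\{na_n/a_0,1/2\}$. Under the null, take independent coordinates with autocovariance $(a_0/2)\iota_1+\sigma^2\eta\iota_n$. This sequence satisfies (2.1). Its spectral density is nonnegative because $2n\sigma^2\eta\le a_0/2$.

Under the alternative, take white noise of variance $a_0/2$. Independently for each $j$, let $\mu_j=\pm\sigma A$ with probability $q/2$ each and $\mu_j=0$ otherwise, where
$$q=\frac s{2p},\qquad T=1+\sqrt{2\log(32p)},\qquad A^2=\min\Big\{\frac\eta{3q},\frac1{T^2}\Big\}.$$
Write $y_j=\overline X_{n,j}/\sigma$. Under both laws, the residuals, the signs of the $y_j$ and the values $|y_j|$ are mutually independent. The residuals and signs have the same distribution under both.

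Let $\zeta$ be standard normal, and let $H(t)=P(|\zeta|\le t)$. For $0\le t\le T$ we have $At\le1$, so
$$H(t)-P(|\zeta+A|\le t)=\int_0^A2\varphi_1(t)e^{-u^2/2}\sinh(tu)\,du\le1.2A^2t\varphi_1(t).$$
On the other hand,
$$H(t)-H\big(t/\sqrt{1+\eta}\big)\ge2t\varphi_1(t)\{1-(1+\eta)^{-1/2}\}\ge\tfrac12\eta\,t\varphi_1(t).$$
Since $1.2qA^2\le\eta/2$, the variable $\min(|y_j|,T)$ under the alternative is stochastically smaller than $|y_j|$ under the null. Under the alternative, $P(\max_j|y_j|>T)\le1/16$. By coupling, every monotone level $\alpha$ test has average power at most $\alpha+1/16\le5/16$.

By Chebyshev's inequality and $s\ge16$, the number of nonzero means lies in $[s/4,s]$ with probability at least $1/2$. Power $1-\alpha$ at all these means would give average power at least $3/8$, a contradiction. Hence $\rho^2_{mon}(s)\ge s\sigma^2A^2/4$, which implies the stated bound. ∎

### A.6. Proof of Theorem 3.5

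*Upper bound.* Fix $k\le k_0$, and write $N=\|\mu\|_{2k}^{2k}$. The constants $C$ may depend on $\beta,k_0,\nu$.

Write $Y_i=\mu+H_i\varepsilon$, where $\varepsilon$ lists all the scalar innovations. The block of $H_i$ for time $u$ has norm at most
$$c_i(u)=m^{-1}\sum_{t\in I_i}(1+|t-u|)^{-\beta}.$$
We have $\sum_uc_i(u)\le C$ and $\max_uc_i(u)\le C/n$, so $\|H_i\|^2\le C/n$. Each $u$ is at distance at least $m/2$ from all but at most one of the blocks $I_i$. For those blocks, $c_i(u)\le Cn^{-\beta}$.

Let $S\subseteq\{1,\ldots,2k\}$ with $|S|\ge2$. By independence of the innovations and Hölder's inequality, the joint cumulant of $(Y_{ij})_{i\in S}$ has absolute value at most
$$C\sum_u\prod_{i\in S}c_i(u)\le Cn^{-\beta(|S|-1)}\le Cn^{-\beta|S|/2}.$$
The moment-cumulant formula and Young's inequality give
$$|EW_k-N|\le C\sum_j\sum_{r=2}^{2k}|\mu_j|^{2k-r}n^{-\beta r/2}\le N/2+Cpn^{-\beta k}. \tag{A.5}$$

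For a scalar innovation $\varepsilon_g$ and a polynomial $f$ of degree at most $2k$,
$$\operatorname{Var}f(\varepsilon_g)\le C\sum_{r=1}^{2k}\{Ef^{(r)}(\varepsilon_g)\}^2.$$
To see this, note that the variance is at most $C$ times the sum of the squared nonconstant coefficients of $f$. These coefficients are recovered from the $Ef^{(r)}(\varepsilon_g)$ through a triangular system with bounded entries and diagonal entries $r!$. The Efron–Stein inequality now gives
$$\operatorname{Var}W_k\le C\sum_{r=1}^{2k}\sum_gE(\partial_g^rW_k)^2.$$

Let $H_S$ be the entrywise product of the $H_i$ with $i\in S$, and let $x_S(j)=\prod_{i\notin S}Y_{ij}$. Then $\partial_g^rW_k=r!\sum_{|S|=r}(H_S'x_S)_g$. An entrywise product is a submatrix of the Kronecker product, so $\|H_S\|^2\le(C/n)^{|S|}$. The Marcinkiewicz–Zygmund and Hölder inequalities give $Ex_S(j)^2\le C(\mu_j^2+1/n)^{2k-|S|}$. Therefore
$$\operatorname{Var}W_k\le\frac Cn\sum_j(\mu_j^2+1/n)^{2k-1}\le C\big(n^{-1}N^{2-1/k}+pn^{-2k}\big). \tag{A.6}$$

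Put $\tau=p^{1/(2k)}/n+n^{-\beta}p^{1/k}$, and reject when $W_k>L\tau^k$. By (A.5), (A.6) and Chebyshev's inequality, this test has level $\alpha$ for large $L$. Its power is at least $1-\alpha$ when $\|\mu\|_{2k}^2$ exceeds a sufficiently large multiple of $\tau$. Taking $k=K+1$ or $k=K$ and applying Hölder's inequality gives the upper bounds in (3.3).

*Lower bound.* The norm $\|x\|_*=\sup_h(1+|h|)^\beta|x_h|$ satisfies $\|x*x'\|_*\le C_\beta\|x\|_*\|x'\|_*$, with $C_\beta=2^{\beta+1}\sum_h(1+|h|)^{-\beta}$. For $0\le u\le n^{-\beta}/(2C_\beta)$, the series
$$x=\sum_{r\ge0}\binom{1/2}r(u\iota_n)^{*r}$$
therefore converges to a symmetric sequence with $\|x\|_*\le2$ and $x*x=\iota_1+u\iota_n$.

Apply such a filter $x/2$ to Gaussian white noise in each coordinate, allowing $u$ to vary with the coordinate. This gives a process of the form (3.4) whose coordinates have covariance matrices $(I_n+uJ)/4$.

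Set $\sigma^2=1/(4n)$, $\eta=\min\{\kappa,1/(4C_\beta)\}\,n^{1-\beta}$ and $u=4\sigma^2(\eta+\xi)$ for $|\xi|\le\eta$. The covariance matrix then equals $R+\sigma^2(1+\xi)J$, with $R=I_n/4-\sigma^2(1-\eta)J\succeq0$. The argument following (A.4) proves Theorem 3.2 for this class, with $1/n$ and $n^{-\beta}$ in place of $v_n$ and $a_{2n}$, and with $c$ depending also on $\beta$. The proofs of Corollaries 3.1 and 3.2 now give the lower bounds. ∎
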